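# Lanczos Complexity of Oja's Rule with a Constant Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic Oja's rule is a memoryless gradient iteration for the leading eigenvector. With a small constant stepsize it takes $O(\frac1\Delta\ln\frac n\epsilon)$ iterations, where $\Delta$ is the eigengap [Ding *et al.*, 2020]. We prove that the same rule, with the constant stepsize $(3\sqrt3/2-1)/\lambda_1$ and a small random initialization, finds the leading eigenvector in $\frac1{\sqrt\Delta}\,\mathrm{polylog}\frac{n}{\Delta\epsilon}$ iterations. A gap-free version also holds. Up to logarithmic factors this matches the Lanczos method and is optimal among all matrix-vector algorithms. The stepsize does not depend on the gap, and no momentum, schedule, restart or injected noise is used. The acceleration comes from chaos in the norm of the iterate. The result also applies to gradient descent for rank-one matrix factorization.

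## 1 Introduction

For a positive semidefinite (PSD) matrix $A$, the deterministic version of Oja's rule [Oja, 1982] is

$$\mathbf x_{t+1}=\mathbf x_t+\eta\,(I-\mathbf x_t\mathbf x_t^T)A\mathbf x_t .$$

[Ding *et al.*, 2020] proved that it converges in $O(\frac1\Delta\ln\frac n\epsilon)$ iterations when $\eta=1/(4\lambda_1)$. They proved the same bound, with a matching example, for Riemannian gradient descent (RGD). The Lanczos method is quadratically faster in $\Delta$. Gradient methods normally close this gap with momentum or varying stepsizes.

We show that Oja's rule needs neither. Since it has no retraction, the norm of $\mathbf x_t$ is a free variable, and it sets the effective stepsize for the direction. In [Ding *et al.*, 2020] the norm follows a noisy cubic iteration that settles at a fixed point. At $\eta\lambda_1=3\sqrt3/2-1\approx1.598$ this iteration is chaotic. Its longest effective steps then follow the same law as the longest Chebyshev steps.

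Our contributions are the following.

- We prove that one constant stepsize gives Oja's rule the Lanczos complexity up to logarithmic factors, for every PSD matrix, with or without an eigengap.
- We identify a feedback that stabilizes the method. Long steps cause bursts of error, but a large error forbids long steps. We show that bursts therefore occupy a small fraction of the time.
- We prove that the deterministic iteration stays random enough through these bursts, although the only randomness is the initial point.

## 2 Related Works

Asymptotic convergence of the deterministic rule was shown in [Yi *et al.*, 2005]. The rate in [Ding *et al.*, 2020] improved the $\Delta^{-2}$ bound for RGD in [Xu *et al.*, 2018]. The randomly started Lanczos method has complexity of order $\Delta^{-1/2}$ up to logarithms [Kuczyński and Woźniakowski, 1992]. A matching lower bound for matrix-vector algorithms is due to [Simchowitz *et al.*, 2018].

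Chebyshev schedules accelerate gradient descent on quadratics; see [Agarwal *et al.*, 2021]. So do inverse stepsizes with the arcsine distribution [Pronzato and Zhigljavsky, 2011; Altschuler and Parrilo, 2024]. The integral in our Lemma 4 is the local form of the equalization identity used there. In those works the stepsizes are supplied from outside. Speedups from chaotic stepsize rules were reported, mainly numerically, in [Pronzato *et al.*, 2006; van den Doel and Ascher, 2012]. Large constant steps accelerate regularized logistic regression by a different mechanism, with a stable minimizer [Wu *et al.*, 2025].

Beyond the stability threshold, period-two behavior of factorization models is studied in [Chen and Bruna, 2023; Moon, 2026]. Chaos of the associated cubic maps is studied in [Chen *et al.*, 2023; Liang and Montúfar, 2025; Hofmann, 2026]. These works describe the dynamics rather than prove an accelerated complexity.

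Our use of return maps and of conditional densities on curves is standard in smooth dynamics [de Melo and van Strien, 1993; Chernov and Dolgopyat, 2009]. Statistics of perturbed quadratic maps over long finite times are studied in [Dobbs and Korepanov, 2018]. Our perturbation depends on the orbit itself and changes by many orders of magnitude.

## 3 Preliminaries and Main Results

Let $A\in\mathbb R^{n\times n}$ be nonzero and PSD, with eigenpairs $(\lambda_i,\mathbf e_i)$ in non-increasing order. Its eigengap is $1-\lambda_2/\lambda_1$. Put $\kappa=3\sqrt3/2$.

**Theorem 1** (Lanczos complexity of Oja's rule). *There are absolute constants $K,L_0$ with the following property. Let $\Delta,\epsilon\in(0,1)$, $L\ge\max\{L_0,2\ln\frac n{\Delta\epsilon}\}$ and $t_0=L^K/\sqrt\Delta$. Let $\mathbf x_0$ have a uniformly random direction and, independently, let $\ln\|\mathbf x_0\|$ be uniform on $[-2t_0,-t_0]$. Run Oja's rule with*

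$$\eta=(\kappa-1)/\lambda_1,$$

*and let $\hat{\mathbf x}$ have the largest Rayleigh quotient among the first $3t_0$ iterates. With probability at least $1-1/L$:*

1. *The Rayleigh quotient of $\hat{\mathbf x}$ is at least $(1-2\Delta)\lambda_1$.*
2. *If the eigengap is at least $\Delta$, then $\sin\angle(\hat{\mathbf x},\mathbf e_1)\le\epsilon$.*

**Theorem 2** (Matrix factorization). *Theorem 1 also holds for gradient descent on $\frac14\|A-\mathbf x\mathbf x^T\|_F^2$, with the same stepsize and initialization.*

The small initialization makes the first iterations a power method. That phase alone only resolves gaps of about $\sqrt\Delta$. The guarantee concerns the direction of the best iterate; the norm does not converge.

| Method | Stepsize | Iterations, up to logarithms |
|---|---|---|
| RGD [Ding *et al.*, 2020] | $1/\lambda_1$ | $1/\Delta$ |
| Oja's rule [Ding *et al.*, 2020] | $1/(4\lambda_1)$ | $1/\Delta$ |
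| Oja's rule (Theorem 1) | $(\kappa-1)/\lambda_1$ | $1/\sqrt\Delta$ |
| Lanczos | not applicable | $1/\sqrt\Delta$ |

Table 1: Complexity of leading eigenvector computation.

**Reduction.** In the eigenbasis, define

$$\delta_i=\frac{\eta(\lambda_1-\lambda_i)}\kappa\in[0,0.62],\quad y_t=\sqrt{\frac{\eta\,\mathbf x_t^TA\mathbf x_t}\kappa},\quad u_t=1-y_t^2,\quad z_{t,i}=\frac{x_{t,i}}{x_{t,1}}.$$

Let $\mu_t$ be the probability measure giving $\delta_i$ a weight proportional to $\lambda_ix_{t,i}^2$. Write $m_1,m_2$ for its first two moments. Since $x_{t+1,i}=\kappa(u_t-\delta_i)x_{t,i}$,

$$z_{t+1,i}=\Big(1-\frac{\delta_i}{u_t}\Big)z_{t,i},\qquad \mu_{t+1}\propto(u_t-\delta)^2\mu_t,\qquad y_{t+1}^2=\kappa^2y_t^2(u_t^2-2u_tm_1+m_2).\tag1$$

We call $u_t$ the *shift*. It is the inverse of the effective stepsize.

**Conventions.** The letters $c,C$ and the symbols $O,\asymp$ refer to absolute constants. Let $\Gamma=L^q$ for a large absolute constant $q$, and let $K=7q$. The notation $\tilde O$ hides powers of $L$ whose exponents do not depend on $q$. Set

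$$T=\Gamma^3/\sqrt\Delta,\qquad \beta=T^{-1/3}/\Gamma,\qquad B=L^3,\qquad\theta=e^{-10L},\qquad d=\lceil C_0L\rceil,$$

where $C_0$ is a large absolute constant. Let $\sigma_*$ be $\beta^2/\Gamma$ rounded down to a power of two. For large $L_0$ we have $t_0=\Gamma^4T\le e^L$ and $T^{-2}\le\sigma_*\le T^{-2/3}$.

We condition on the direction of $\mathbf x_0$ and assume $|z_{0,i}|\le e^{2L}$ for all $i$. This fails with probability $O(e^{-L})$. The remaining randomness is $s=\ln\|\mathbf x_0\|$.

We use the inequality of [Freedman, 1975]: a martingale with increments bounded by $b$ reaches $x$, while its predictable variance is at most $v$, with probability at most $\exp(-x^2/(2v+2bx))$.

Section 4 derives the conditional law of the shifts after discarding some initial conditions. Section 5 shows that bursts of error are rare. Section 6 bounds the discarded probability and proves the theorems.

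## 4 The Law of the Shifts

### 4.1 The scalar map

If $m_1=m_2=0$, the norm follows $f(y)=\kappa y(1-y^2)$. We use the coordinate $w\in[-\pi/2,\pi/2]$ given by

$$y=\tfrac2{\sqrt3}\sin\big(\tfrac\pi6+\tfrac w3\big),\qquad\text{so that}\quad f(y)=\cos w .$$

The next shift is then $\sin^2w$. The positive fixed point is $w=p\approx0.669$, where $\sin^2p=1/\kappa$. Its other preimage is $w=-p$, where $y\approx0.342$.

For both the scalar map and the true iteration, a *round* starting at time $t$ ends at the first $t'\ge t+2$ with $w_{t'}>-p$. The next round starts there. The steps after the second form the *climb*, during which $u\ge0.88$. Only the second shift of a round can be small.

**Lemma 1** (Return map). *For the scalar map, a round defines a map $R$ of $(-p,p)$. Its branches are indexed by the sign of $w$ and the length of the round, and each is onto. They extend to branches onto a fixed larger interval, with*

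$$|R'|\ge1.08,\qquad |R'|\asymp1/|w|,\qquad|R''|\le C/w^2 .$$

*In particular, compositions of branches have bounded distortion.*

*Proof.* After two steps, $\ln y=\ln(\kappa\cos w\sin^2w)$. Its derivative in $|w|$ is $2\cot|w|-\tan|w|\ge1.73$. Each climbing step has derivative $1-2y^2/(1-y^2)$ in the variable $\ln y$. Along the climb, $y\le0.342$ and $y$ grows by a factor at least $2.29$ per step. Hence the product of these derivatives lies in $[0.69,1]$, and the climb has bounded second derivative. The climb maps the successive left preimages of $(-p,p)$ onto $(-p,p)$. Finally, $dw/d\ln y\ge0.92$ on this interval, and $1.73\cdot0.69\cdot0.92>1.09$. The estimates persist on a slightly larger interval. □

The branch with $w>0$ and length two is the *outer branch*. It fixes $p$, with multiplier $\Lambda=(2\kappa-3)^2$.

### 4.2 Pieces

Round $0$ starts at the first time with $w>-p$. Before then, $y$ grows by at most $\kappa$ per step and $|x_{t,1}|$ grows by at least $2.29$. So this time lies in $[t_0,2.5t_0]$, and at this time

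$$|z_i|\le e^{2L-t_0\delta_i}.\tag2$$

Let $\hat z_i\ge|z_i|$ follow the recursion for $|z_i|$ with $|u-\delta_i|$ replaced by $\max\{|u-\delta_i|,\theta\}$.

We construct nested partitions of the range of $s$ into intervals called *pieces*. The pieces of round $0$ are the level sets of its starting time. A piece of round $k$ is parametrized by the value $w=w^{(k)}$ at the start of that round, and primes denote derivatives in $w$. It is cut into *cells* according to the sign of $w$ and the length of the round. These cells are the pieces of round $k+1$.

We use the following terms.

- Component $i$ is *awake* if $\hat z_i\ge e^{-B}$ somewhere on the piece at the start of the round. It is *significant* if $\hat z_i\ge e^{-B/2}$ somewhere.
- A round is *ordinary* unless it is one of the $d$ *recovery rounds* following a dive.
- In an ordinary round, $\sigma_k$ is the least power of two that is at least $T^{-2}$ and at least $\delta_i$ for every awake $i$. In a recovery round, and for $k=-1$, we set $\sigma_k=\sigma_*$.
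- An ordinary round is a *dive* if its cell meets $\{|w|\le L\sqrt{\sigma_k}\}$. Dive cells are cut further wherever $|w|$ is a power of two.

With $c_0$ a small absolute constant, we discard the following sets.

- **(D1)** In an ordinary round, the set $|w|\le L\sigma_k$, which counts as a dive. In a recovery round, every cell meeting $\{|w|\le\beta\}$.
- **(D2)** The two extreme pieces of round $0$. At the end of a recovery, the pieces touching an endpoint of the dive cell.
- **(D3)** A piece whose rounds $k,\dots,k+j-1$ all used the outer branch, once $\Lambda^j(\sigma_{k-1}+\sigma_k)\ge c_0$.
- **(D4)** A piece on which a component with $\delta_i>\sigma_*$ is awake.
- **(D5)** A piece containing a point where $|u_t-\delta_i|\le\theta$, for some $\delta_i\le\sigma_*$ and some step more than $d$ rounds back.

Let $\mathcal F_k$ be generated by the pieces of round $k$ and all Borel subsets of the part already discarded. Write $\mathbb E_k$ for conditional expectation. All statements below concern rounds $k<T$, up to the moment of discarding.

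For a round that is not a dive, let $\chi_k$ be the supremum of $\sigma_k/w^2$ on its cell. Then $\chi_k\le L^{-2}$. For an ordinary round, with $\chi_l=0$ for $l<0$, put

$$D_k=\beta^2+C\sum_{j=1}^d1.05^{-j}\chi_{k-j}\le1 .$$

Using the moments at the start of that round at $w=0$, also put

$$\bar\delta_k=\frac{m_2}{m_1},\qquad\varphi_k=\tfrac12\ln\big(\kappa^2(3m_1^2+m_2)\big),\qquad \xi(w)=\frac{w^4+4w^2m_1}{3m_1^2+m_2}\ge\frac{w^2}{\bar\delta_k}.$$

If $m_2=0$ we set $\xi=\infty$.

**Lemma 2** (Regularity of pieces).

*(a) Each round has $O(L)$ steps, changes each $\ln\hat z_i$ by $O(L)$, and expands $w$ by at least $1.05$. Every shift satisfies $u\ge\max\{e^{-4L},2.5m_1\}$. On a piece, shifts more than $d$ rounds back have derivative at most $e^{-100L}$, and each $\ln\hat z_i$ varies by $O(L^2)$.*

*(b) In a round that is not a dive, all shifts are at least $4\sigma_k$. The true return map satisfies $\tilde R=R+O(\chi_k)$ and $\tilde R'=(1+O(\chi_k))R'$.*

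*(c) In an ordinary round, $w$ ranges over $(-p,b)$ with $|b-p|\le Cc_0$. Its conditional density $\rho$ satisfies $|(\ln\rho)'|\le C$. The significant weights of $\mu$ have logarithmic derivatives at most $D_k$ in absolute value. The second shift is*

$$u=\sin^2w+\gamma(w),\qquad \gamma\asymp m_1,\quad |\gamma'|\le C\gamma.\tag3$$

*(d) In a dive starting at time $t$, the variable $\zeta=\ln y_{t+2}$ increases with $|w|$, and*

$$|\zeta'|\asymp\min\{\xi,1\}/|w|,\qquad |\zeta-\varphi_k|\le C\xi\ \text{ when }\xi\le1 .$$

*The final $w$ is the scalar climb applied to $\zeta$, up to $O(L\sigma_*)$ in $C^1$.*

*(e) Rule (D3) affects only points with $|w^{(k)}-p|\le C(\sigma_{k-1}+\sigma_k)$.*

Components that are not significant contribute additive errors of size $e^{-cB}$ to these statements. We suppress such errors throughout, since the argument only multiplies them by factors $e^{O(L)}$.

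*Proof.* We use induction on $k$. Along with the lemma we prove

$$\|\mu'\|_1\le C,\qquad \|\mu''\|_1+|(\ln\rho)'|\le e^{CL},$$

and that the last bound improves to $C$ in ordinary rounds.

By the chain rule, the first two derivatives of all past shifts are at most $e^{CL}$. Differentiating the product in (1) once or twice gives $|z_i'|+|z_i''|\le e^{CL}\hat z_i$. Thus the components that are not significant contribute $e^{-cB}$ to $\mu$ and its first two derivatives throughout the round. We may therefore treat $\mu$ as supported on $[0,\sigma]$, where $\sigma=\sigma_k$.

*Rounds that are not dives.* Fix the length of the round. Regard $w$ and $\mu$ as independent complex variables, within $c|w|$ and $c$ of their real values, using the $\ell^1$ norm for $\mu$. By (1), each step multiplies $f(y)$ and each weight of $\mu$ by $1+O(\sigma/|u|)$.

The second shift is therefore $(1+O(\chi_k))\sin^2w$. After two steps, $\ln y$ is within $O(\chi_k)$ of its scalar value. The climb amplifies errors in $\ln y$ by a bounded factor. It also adds $O(\sigma)$ in each of its $O(\ln(2/|w|))$ steps. Hence the final state differs from $(R(w),\mu)$ by $O(\chi_k)$. Cauchy's estimate bounds the derivative $\partial_w^i\partial_\mu^j$ of this difference by $C\chi_k|w|^{-i}$ for $i+j\le2$.

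This proves (b), and shows that $|w|$ varies by a bounded factor on a cell. The sum of $|(\ln u)'|$ over the round is $O(|\tilde R'|)$. Reparametrizing by $\tilde R$ gives

$$\|\mu'\|_{\rm new}\le0.97\|\mu'\|+C\chi_k,\qquad\|\mu''\|_{\rm new}\le0.97\|\mu''\|+C,$$

$$|(\ln\rho)'|_{\rm new}\le0.97|(\ln\rho)'|+C+C\chi_k\|\mu''\|.$$

For large $C_0$, the $d$ recovery rounds thus reduce bounds $e^{CL}$ to constants.

*Round $0$.* While $y\le e^{-B}$, the iteration is linear up to errors $e^{-cB}$, including two derivatives in $s$. This lasts more than $t_0/2$ steps, after which only components with $\delta_i\le\sigma_*$ are awake. The remainder is a climb of $O(B)$ steps. This starts the induction. The initial phase contributes $O(\sigma_*)$ to the logarithmic derivative of a significant weight.

*Significant weights.* A significant component was awake in each of the previous $d$ rounds, since $B\gg Ld$. Before an ordinary round, none of these rounds is a dive. So round $k-j$ contributes $O(1.05^{-j}\chi_{k-j})$ to $(\ln|z_i|)'$. Earlier rounds contribute at most $e^{-80L}$, by (D5). This gives the bound $D_k$.

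Formula (3) now follows from (1), with

$$\gamma(w)=\cos^2w\,\Big(\frac{2m_1}{u_t}-\frac{m_2}{u_t^2}\Big),\qquad u_t=\tfrac23+O(w).$$

*Dives.* Here $L\sigma\le|w|\le CL\sqrt\sigma$. Up to relative errors $O(|w|+\sigma)$, the second shift is $u=w^2+3m_1$, and the moments at that step equal their starting values at $w=0$. This gives the lower bounds on $u$ in (a). Let $Z=u^2-2um_1+m_2$ at that step. Then

$$Z=(3m_1^2+m_2)(1+\xi)\big(1+O(|w|+\sigma)\big),\qquad \zeta'=\frac{(u-m_1)\sin2w}{Z}+O(1).$$

The main term of $|\zeta'|$ is comparable to $\min\{\xi,1\}/|w|$, which is at least $cL$. Also $|w|+\sigma\le\xi$. This proves the formulas in (d).

The new measure is $(u-\delta)^2\mu/Z$. Since $\int|u-\delta|\,d\mu\le C(u-m_1)$, its derivative has $\ell^1$ norm $O(|\zeta'|)$. The climb is estimated as before. This finishes (d) and preserves $\|\mu'\|_1\le C$. All denominators are at least $e^{-CL}$, so the second derivatives are at most $e^{CL}$.

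*Endpoints.* From time $t+2$ to the end of a round, the coordinate increases with the starting value $|w|$. Hence cells are intervals. An endpoint created by a change of length is mapped either to $-p$ or to a right endpoint $p+O(\sigma)$. The endpoint $-p$ is also mapped to such a right endpoint. Only the outer branch can move these endpoints further.

In a coordinate $\ell$ linearizing the scalar outer branch at $p$, the true branch is $\ell\mapsto\Lambda\ell+O(\sigma)$. Moreover, $\sigma_k$ cannot increase while it is repeated. Thus (D3) keeps these endpoints within $Cc_0$ of $p$, and keeps all points below $p+Cc_0$. Running the recursion backwards proves (e). Endpoints of any other origin are removed by (D2), which completes (c).

Finally, each round has at most two shifts below $0.88$, so it changes $\ln\hat z_i$ by $O(L)$. Shifts more than $d$ rounds back have derivative at most $e^{CL}1.05^{-d}$. These facts give the rest of (a). □

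## 5 Bursts of Error Are Rare

The inequality $u\ge2.5m_1$ expresses the feedback. We first show that it caps every burst.

**Lemma 3** (Barrier). *Let $H_t(a)=\mu_t[0,a]/\mu_t[0,a/2]$. If $u_t\ge a$, then $H_{t+1}(a)\le H_t(a)$. If $u_t<a$, then $H_{t+1}(a)\le40a/u_t$. Consequently $|z_{t,i}|\le e^{CL^2}$ whenever $\delta_i\le\sigma_*$.*

*Proof.* In the first case $(u-\delta)^2$ decreases on $[0,a]$. In the second, Markov's inequality gives $\mu[0,u/2]\ge1/5$. Hence

$$\int_{[0,a/2]}(u-\delta)^2d\mu\ge\frac{u^2}{20},\qquad\int_{[0,a]}(u-\delta)^2d\mu\le u^2+am_1\le2au .$$

It follows that $H_t(a)\le e^{CL}$ always. The ratio of $\mu_t[0,e^{-4L}]$ to the weight of component $1$ never increases. Multiplying over $O(L)$ dyadic values of $a$ shows that this weight is at least $e^{-CL^2}$. □

Fix a power of two $\delta\ge T^{-2}$. Component $i$ has *scale* $\delta$ if $\delta/2<\delta_i\le\delta$. Write $\gamma_k=\gamma(0)$ in (3). Call an ordinary round *live* if $\gamma_k\le C_1\delta$. We take $C_1$ so large that every ordinary round with $\sigma_k\le\delta$ is live, and all second shifts in other, non-live ordinary rounds are at least $2\delta$.

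For a component of scale $\delta$ and the second shift $u$ of a live round, define

$$X_k=\ln\frac{\max\{|u-\delta_i|,\theta\}}{\max\{u,\theta\}},\qquad Y_k=X_k-\mathbb E_kX_k .$$

After discarding or after round $T$, extend the sequence $Y_k$ by independent variables. These equal $\pm1$ with probability $\sqrt\delta/2$ each, and $0$ otherwise.

**Lemma 4** (Drift and fluctuation). *In a live round,*

$$\mathbb E_kX_k=-2\pi\rho(0)\Big(\sqrt{\gamma_k}-\sqrt{(\gamma_k-\delta_i)_+}\Big)+O(L\delta).\tag4$$

*Let $M_N$ be the sum of $Y_k$ over the next $N\le e^{2L}$ live rounds from a stopping time. Conditionally on that time,*

$$|M_N|\le CL^3\big(1+N^{1/2}\delta^{1/4}\big)\tag5$$

*except with probability $e^{-20L}$. If $\delta\le\sigma_*$ and $N=\lceil L^{14}/\sqrt\delta\rceil$, then $M_N\ge4B$ with conditional probability at least $cL^{-6}$.*

*Proof.* By (3), we have $|X_k|\le CL\min\{1,\delta/w^2\}$ and

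$$u=w^2+\gamma_k+O(w^4+\delta|w|).$$

We claim that replacing $u$ by $w^2+\gamma_k$ changes the mean by $O(L\delta)$. For $|w|\ge2\sqrt\delta$, this follows from $|\partial X_k/\partial u|\le C\delta/w^4$. For smaller $|w|$, put $w_*=\sqrt{(\delta_i-\gamma_k)_+}$. Then

$$|w^2+\gamma_k-\delta_i|\ge|w|\,\big||w|-w_*\big|.$$

Outside a set of length $O(\delta)$, the logarithm of the numerator changes by $O(\delta/||w|-w_*|)$. On that set it changes by $O(L)$. The denominator is handled with $w_*=0$. This proves the claim.

Replacing $\rho(w)$ by $\rho(0)$, removing the truncation, and integrating over all of $\mathbb R$ cost another $O(L\delta)$. Now (4) follows from

$$\int_{\mathbb R}\ln\frac{|w^2+a|}{w^2+b}\,dw=2\pi\big(\sqrt{a_+}-\sqrt b\big),\qquad b\ge0 .$$

Next, $|Y_k|\le CL$ and $\mathbb E_kY_k^2\le CL^2\sqrt\delta$. By Lemma 2(a), $Y_k$ is within $e^{-80L}$ of $\mathbb E_{k+d+1}Y_k$. Number the live rounds consecutively and split them into residue classes modulo $d+1$. In each class these conditional expectations are martingale differences. Freedman's inequality gives (5).

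If $\delta\le\sigma_*$, then $\mathbb E_kY_k^2\ge c\sqrt\delta$. Indeed, the mean in (4) is small, while $|X_k|\ge c$ for $2\sqrt\delta\le|w|\le3\sqrt\delta$. For $j<k$,

$$\mathbb E[Y_jY_k]=\mathbb E[(Y_j-\mathbb E_kY_j)Y_k].$$

This is at most $e^{-70L}$ when $k>j+d$. Otherwise, bound the first factor by twice the supremum of $|X_j|$ on its cell. That supremum has mean $O(L\sqrt\delta)$, and $\mathbb E_k|Y_k|=O(L\sqrt\delta)$. The cross terms therefore total $O(NdL^2\delta)$, which is much smaller than $N\sqrt\delta$.

For the stated $N$ we obtain $\mathbb EM_N^2\ge cL^{14}$, while (5) gives $|M_N|\le CL^7$ outside a negligible event. Since $\mathbb EM_N=0$, it follows that $\mathbb E(M_N)_+\ge cL^7$. In particular, $M_N\ge4B$ with probability at least $cL^{-6}$. □

By (4), an error component performs a nearly centered random walk, pushed down by the feedback. Staying near the barrier requires frequent pushes. But the total push cannot greatly exceed the free fluctuation without putting the whole scale to sleep.

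**Lemma 5** (Occupation bound). *With probability $1-O(e^{-L})$, the following hold for every interval $I$ of rounds and every power of two $\delta\in[T^{-2},\sigma_*]$:*

$$\#\{k\in I\text{ ordinary}:\sigma_k\ge\delta\}=\tilde O\big(\delta^{-1/2}+|I|^{1/2}\delta^{-1/4}\big),\tag6$$

$$\#\{\text{dives and recovery rounds in }I\}+\sum_{k\in I}\sqrt{\sigma_k}=\tilde O\big(1+|I|^{1/2}\sigma_*^{1/4}\big).\tag7$$

*On this event, (D4) and (D5) never apply.*

*Proof.* Outside the set in (D1), the second shift of an ordinary round has $|u'|\ge ce^{-2L}$. No other shift comes near $[0,\sigma_*]$. So, except with probability $O(e^{-6L})$, no shift is within $2\theta$ of any $\delta_i\le\sigma_*$. This excludes (D5) and gives $\hat z_i=|z_i|$ for these components. We also assume (5) for all components of scale at least $T^{-2}$ and all intervals.

It suffices to prove (6) with $\sigma_k=\delta$ and sum over scales. The smallest scale is trivial. For a larger scale, define the *push*

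$$P(I)=L\delta|I|+\sum_{k\in I\text{ live}}\sqrt{\gamma_k}+\sum_{t}\frac\delta{u_t}.$$

The last sum runs over all steps in $I$ except the second steps of live rounds. Each such step has $u_t\ge2\delta$, and lowers $\ln|z_i|$ by an amount comparable to $\delta/u_t$. By (4), for every component of scale $\delta$ the change of $\ln|z_i|$ over $I$ is $M_i(I)-P_i(I)$. Here $M_i(I)$ is the sum of its $Y_k$, and

$$cP(I)-CL\delta|I|\le P_i(I)\le CP(I).\tag8$$

Define epochs from the beginning of $I$. An epoch starts at the next round in which a component of scale $\delta$ is awake, and we select one such component $i$. The epoch lasts $\lceil L^{14}/\sqrt\delta\rceil$ live rounds. We then wait $d+1$ rounds before looking for the next epoch. Every ordinary round of $I$ with $\sigma_k=\delta$ is live and lies in an epoch or a waiting period.

Call an epoch successful if $M_i\ge3B$ over it. At its start, $\ln|z_i|\ge-B-CL^2$. At its end, Lemma 3 gives $\ln|z_i|\le CL^2$. So a completed successful epoch has $P_i\ge B$, and hence $P\ge1$.

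Let $I'$ be the part of $I$ before its last epoch begins. The component selected for that epoch has fallen by at most $2B$ over $I'$. By (5), (8) and $\delta^{3/2}|I|\le1$,

$$P(I')=\tilde O\big(1+|I|^{1/2}\delta^{1/4}\big).$$

This bounds the number of successful epochs before the last one.

Conversely, each epoch has $M_i\ge4B$ with conditional probability at least $cL^{-6}$. By the end of its waiting period, $M_i$ is determined to within $1$. The Chernoff bound for adapted trials shows that the number of epochs is $\tilde O(1+\#\text{successes})$, except with probability $e^{-10L}$. This gives (6), after a union bound over $I$ and $\delta$.

Multiplying (6) by $\sqrt\delta$ and summing bounds the sum of $\sqrt{\sigma_k}$ over ordinary rounds. A dive has conditional probability $O(L\sqrt{\sigma_k})$, so Freedman's inequality gives (7). In particular, there are $\tilde O(T^{1/3})$ dives and recovery rounds in total.

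Finally, take a component of scale $\delta>\sigma_*$. All ordinary rounds are live. First steps and climbs do not increase $\hat z_i$, because their shifts exceed $0.31$. A recovery round increases $\ln\hat z_i$ by at most $C\delta/\beta^2$. By (2), (4) and (5),

$$\ln\hat z_i\le-t_0\delta_i+\tilde O\big(1+T^{1/2}\delta^{1/4}+T\delta+T^{1/3}\delta/\beta^2\big)\le-\tfrac12\Gamma^4T\delta+\tilde O(\Gamma^3T\delta).$$

This is below $-2B$ for large $q$. Lemma 2(a) then excludes (D4). □

## 6 Dives Rarely Cluster

It remains to control (D1) and (D3). A dive folds the curve of initial conditions near $\zeta=\varphi_k$. If the fold returns quickly to $w=0$, an unusually large mass is discarded. We show that $\varphi_k$ moves too fast to remain at such positions.

**Lemma 6** (Cost of a dive). *For each power of two $r\in[\beta^2,1]$ there is a deterministic function $h_r\ge0$, constant on the intervals $[jr,(j+1)r)$, with $\sum_jh_r(jr)=\tilde O(\beta)$, such that the following holds.*

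*Let $\pi_k$ be the conditional probability that ordinary round $k$ is a dive which is discarded by (D1), immediately or in its recovery, or by an instance of (D3) starting in its recovery. Then*

$$\pi_k=\tilde O\big(\sqrt{\sigma_kD_k}+F_k\big),\qquad F_k=\min\Big\{\sqrt{\bar\delta_k\beta},\ \sum_{D_k\le r\le1}\sqrt{\bar\delta_k/r}\;h_r(\varphi_k)\Big\}.$$

*If $m_2<e^{-20L}$, we may take $F_k=0$.*

*Proof.* The set discarded immediately has probability $O(L\sigma_k)$, which is covered by the first term. By Lemma 2, every other point under consideration starts some recovery round in

$$U=\{|w|\le C\beta\}\cup\{|w-p|\le C\beta\}.$$

Classify such points by their itinerary $\omega$ up to the first visit to $U$. The itinerary records the length of the dive, the subsequent branches, and the part of $U$ visited. Let $g_\omega$ be the corresponding composition of scalar inverse branches, with values in the coordinate $\zeta$. Let $\zeta_\omega$ be the image of $0$ or $p$, as appropriate, and put $\ell_\omega=\beta\sup|g_\omega'|$.

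On a branch where $|w|\asymp a_j$, Lemma 2(b) shows that the true preimage differs from the scalar one by $O(\sigma_*/a_j)$. Since inverse branches contract, the points with itinerary $\omega$ satisfy

$$|\zeta-\zeta_\omega|\le C(\ell_\omega+s_\omega),\qquad s_\omega=\sigma_*\Big(L+\sum_j\frac1{a_j}\Big).$$

The true and scalar derivatives agree up to a constant factor, because $\sum\chi_j\le d/\Gamma$. Hence these points occupy $\zeta$-measure $\tilde O(\ell_\omega)$.

There are $O(L)$ dive lengths, $d$ possible depths, and $O(L)$ admissible branches at each depth. A branch has length comparable to $a_j$. Bounded distortion therefore gives

$$\sum_\omega\ell_\omega=\tilde O(\beta),\qquad\sum_\omega\ell_\omega s_\omega=\tilde O(\beta\sigma_*).$$

On a grid interval $Q$ of length $r$, define $h_r$ as the sum of $\min\{r,\ell_\omega\}$ over all $\omega$ with $\operatorname{dist}(\zeta_\omega,Q)\le C(r+\ell_\omega+s_\omega)$. Then

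$$\sum_jh_r(jr)\le C\sum_\omega\ell_\omega(1+s_\omega/r)=\tilde O(\beta).$$

The discarded $\zeta$-measure within $Cr$ of $\varphi_k$ is $\tilde O(h_r(\varphi_k))$.

Now use Lemma 2(d) in three ranges.

- Where $\xi\ge1$, the density of $\zeta$ is $O(L\sqrt{\sigma_k})$. This contributes $\tilde O(\beta\sqrt{\sigma_k})$.
- The set $\xi\le D_k$ has probability $O(\sqrt{\sigma_kD_k})$.
- Where $\xi\asymp r\le1$, the density is $O(\sqrt{\bar\delta_k/r})$ and $|\zeta-\varphi_k|\le Cr$.

This gives the sum in $F_k$. Splitting instead at $\xi=\beta$ gives $\sqrt{\bar\delta_k\beta}$. If $m_2<e^{-20L}$, only the first range occurs outside (D1). □

We will use a stopped form of Markov's inequality. For nonnegative $Z_k$ and $a,b>0$,

$$\Pr\Big(\sum Z_k\ge b\Big)\le\frac ab+\Pr\Big(\sum\mathbb E_kZ_k>a\Big).\tag9$$

To prove it, stop the sum just before the conditional means add up to more than $a$.

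**Lemma 7** (Total cost). *With probability $1-O(L^{-2})$, we have $\sum_k\pi_k=\tilde O(\Gamma^{-1/2})$.*

*Proof.* Work on the event of Lemma 5. We apply (9) at most $O(L)$ times, each time with $b=L^3a$.

In an ordinary round, the conditional mean of $\sqrt{\chi_k}$ over non-dive cells is $O(L\sqrt{\sigma_k})$. By (7) and (9), $\sum\sqrt{\chi_k}=\tilde O(T^{1/3})$. Thus

$$\sum_k\sqrt{\sigma_kD_k}\le\beta\sum_k\sqrt{\sigma_k}+C\sqrt{\sigma_*}\sum_k\sqrt{\chi_k}=\tilde O(\beta T^{1/3})=\tilde O(1/\Gamma).$$

It remains to sum $F_k$ over ordinary rounds with $m_2\ge e^{-20L}$.

*Motion of the fold.* Put $S=m_2/m_1-m_1$. If $u\ge4\sigma_k$, the multiplier $(1-\delta/u)^2$ has derivative at most $-1/u$ on $[0,\sigma_k]$. Also, under $\mu$,

$$\operatorname{Var}(\delta)=m_1S,\qquad\operatorname{Cov}(\delta^2,\delta)\ge m_2S,$$

where the inequality follows from Cauchy–Schwarz. Hence such a step multiplies both moments by at most $1-S/u$. It lowers $\frac12\ln(\kappa^2(3m_1^2+m_2))$ by at least $S/(2u)$.

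Let $S_k$ be the value of $S$ at $w=0$. By Lemma 2(c), the actual value of $S$ is comparable to $S_k$, and the actual value of this logarithm is $\varphi_k+O(D_k)$.

Call a maximal run of ordinary rounds a *stretch*. The logarithm decreases throughout a stretch, until its final dive. Fix $r$ and a grid interval $Q$ of length $r$. Say that a round *visits* $Q$ if $\varphi_k\in Q$ and $D_k\le r$.

Suppose a visiting round has $|w|\le c\sqrt{S_k/r}$. Then either it is a dive, or the logarithm drops by a large multiple of $r$. In both cases the stretch never visits $Q$ again. Cells on which this conclusion holds have conditional probability at least $c\sqrt{S_k/r}$. Consequently the sum of $\sqrt{S_k/r}$ over the visits in a stretch exceeds $L^2$ with probability at most $e^{-cL^2}$.

Take a union bound over $r$, $Q$ and the starting round. Then every stretch satisfies

$$\sum_{k\in\text{stretch}}\frac{F_k}{W_k}=\tilde O(\beta),\qquad W_k=\sqrt{\frac{\bar\delta_k}{S_k}}=\sqrt{\frac{m_2}{\operatorname{Var}(\delta)}}.\tag{10}$$

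There are $\tilde O(T^{1/3})$ stretches. So, for a large constant $C_2$, the rounds with $W_k\le C_2$ contribute $\tilde O(1/\Gamma)$.

*Concentrated states.* Suppose $W_k>C_2$. At the actual state put $a=3m_1/2$, and let $\delta$ be the power of two with $\delta/2<a\le\delta$. Then $\bar\delta_k\asymp\delta$. Chebyshev's inequality gives $\mu[0,a]\ge1/2$, while the variance is at least $\mu[0,a/2]\,m_1^2/16$. Hence

$$W_k^2\le CH(a).$$

In particular, $H(a)>2$ when $C_2$ is large.

By (6) and (7), we can choose $\tau_\delta=\tilde O(\delta^{-1/2})$ so that any $\tau_\delta$ consecutive rounds include an ordinary round with $\sigma_j<\delta/4$. When $\delta\le8T^{-2}$ we simply take $\tau_\delta\ge T$. Rounds with $k\le\tau_\delta$ contribute $\tilde O(\sqrt\beta)$ in total, by the first bound in $F_k$. This uses the fact that only $O(L)$ scales occur.

If $k>\tau_\delta$, then $H(a)\le2$ at some time in the preceding $\tau_\delta$ rounds. By Lemma 3, a shift $u<a$ has occurred since then. The last such shift satisfies $H(a)\le40a/u$. It is the second shift of an ordinary round $j$, because all other shifts exceed $2\sigma_*$.

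Immediately after that step, $H(a)>2$. So some component in $(a/2,a]$ was awake in round $j$. We conclude that

$$k-\tau_\delta\le j<k,\qquad\sigma_j\ge\delta/4,\qquad W_k\le C\sqrt\delta/|w^{(j)}|.$$

Charge round $k$ to the pair $(j,\delta)$. By (7), only $\tilde O((\sigma_*/\delta)^{1/4})$ stretches meet $[j,j+\tau_\delta]$. By (10), the total charged to this pair is

$$\tilde O\Big(\beta\,(\sigma_*/\delta)^{1/4}\,\frac{\sqrt\delta}{|w^{(j)}|}\Big).$$

Outside (D1), the conditional mean of $1/|w^{(j)}|$ is $O(L)$. By (6) and (9), its sum over ordinary rounds with $\sigma_j\ge\delta/4$ is $\tilde O(T^{1/2}\delta^{-1/4})$. Each scale therefore contributes

$$\tilde O\big(\beta T^{1/2}\sigma_*^{1/4}\big)=\tilde O(1/\Gamma).$$

Since $\sqrt\beta\le\Gamma^{-1/2}$, the lemma follows. □

*Proof of Theorem 1.* We first bound the probability of discarding before round $T$.

By Lemma 7 and (9), the cases in Lemma 6 have probability $\tilde O(\Gamma^{-1/2})+O(L^{-2})$. An instance of (D3) starting in ordinary round $k$ has conditional probability $O(\sigma_{k-1}+\sigma_k)$. By (7), these probabilities sum to $\tilde O(\sqrt{\sigma_*}\,T^{1/3})=\tilde O(1/\Gamma)$, so (9) applies again. Rule (D2) costs $O(1/t_0+TL\,1.05^{-d})$. Lemma 5 handles (D4) and (D5).

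For large $q$ and $L_0$, the total failure probability, including that of Lemma 5 and of the initial direction, is at most $1/L$.

On the remaining event, all these rounds finish by time $2.5t_0+O(LT)\le3t_0$. By (6) and (7), the number that are recovery rounds or have $\sigma_k\ge\Delta/2$ is

$$\tilde O\big(\Delta^{-1/2}+T^{1/2}\Delta^{-1/4}+T^{1/3}\big)=\tilde O(T\Gamma^{-3/2})<T/2 .$$

Take any other round. A component with $\lambda_i\le(1-\Delta)\lambda_1$ has $\delta_i\ge0.6\Delta$, so it is not awake. At the start of this round,

$$\sum_{\lambda_i\le(1-\Delta)\lambda_1}z_i^2\le ne^{-2B}\le\Delta\epsilon^2 .$$

The Rayleigh quotient is therefore at least $(1-2\Delta)\lambda_1$. If the eigengap is at least $\Delta$, it is at least $(1-\Delta\epsilon^2)\lambda_1$. The same holds for $\hat{\mathbf x}$, which gives $\Delta\sin^2\angle(\hat{\mathbf x},\mathbf e_1)\le\Delta\epsilon^2$. □

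*Proof of Theorem 2.* The update is $\mathbf x\mapsto\mathbf x+\eta(A-\|\mathbf x\|^2I)\mathbf x$. Set $y^2=\eta\|\mathbf x\|^2/\kappa$ and give $\delta_i$ a weight proportional to $x_i^2$. Then (1) and (2) hold unchanged, and so does the rest of the proof. □

**Remark 1** (Tightness). For $n$ polynomially large in $1/\Delta$, any adaptive randomized algorithm needs $\Omega(\ln n/\sqrt\Delta)$ matrix-vector products in the worst case to approximate the leading eigenvector [Simchowitz *et al.*, 2018]. So the exponent $1/2$ is optimal.

The constant $\kappa-1$ cannot be lowered either. Let $A=\operatorname{diag}(1,1-\Delta)$ and $(1+\eta)^2=\frac{27}4(1-g)$, with $g\ge2\Delta$. Equation (1) holds with $1+\eta$ in place of $\kappa$. If $u_t\ge g$, then

$$y_{t+1}^2\le(1+\eta)^2y_t^2(1-y_t^2)^2\le1-g .$$

From a small start, all shifts are thus at least $g$, and $|z_{t,2}|\ge(1-\Delta/g)^t|z_{0,2}|$. Every smaller fixed value of $\eta\lambda_1$ therefore needs $\Omega(1/\Delta)$ iterations.

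## 7 Conclusions

At one constant stepsize, Oja's rule generates its own long steps and limits the errors they cause. This gives the optimal $\Delta^{-1/2}$ complexity up to logarithmic factors. The analysis assumes exact arithmetic and knowledge of $\lambda_1$, and the logarithmic exponent is large and unoptimized. It remains open whether the same complexity holds from the unit sphere, or for several eigenvectors at once.

## References

[Agarwal *et al.*, 2021] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[Altschuler and Parrilo, 2024] J. Altschuler and P. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[Chen and Bruna, 2023] L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.

[Chen *et al.*, 2023] X. Chen, K. Balasubramanian, P. Ghosal, and B. Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687.

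[Chernov and Dolgopyat, 2009] N. Chernov and D. Dolgopyat. Brownian Brownian motion I. *Memoirs of the AMS*, 2009.

[de Melo and van Strien, 1993] W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. IJCAI, 2020.

[Dobbs and Korepanov, 2018] N. Dobbs and A. Korepanov. On the timescale at which statistical stability breaks down. arXiv preprint, 2018.

[Freedman, 1975] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[Hofmann, 2026] T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993.

[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

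[Liang and Montúfar, 2025] S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351.

[Moon, 2026] J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993.

[Oja, 1982] E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.

[Pronzato *et al.*, 2006] L. Pronzato, H. Wynn, and A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Mathematical Programming*, 2006.

[Pronzato and Zhigljavsky, 2011] L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Computational Optimization and Applications*, 2011.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

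[van den Doel and Ascher, 2012] K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. *Journal of Scientific Computing*, 2012.

[Wu *et al.*, 2025] J. Wu, P. Marion, and P. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. arXiv preprint, 2025.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. IJCAI, 2018.

[Yi *et al.*, 2005] Z. Yi, M. Ye, J. C. Lv, and K. K. Tan. Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm. *IEEE Transactions on Neural Networks*, 2005.
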